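\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\begin{document}

\title{A Short Proof of Bernstein-Type Bounds\\ for Beta Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This note gives a short proof of Skorski's Bernstein-type inequality for the beta distribution, with the same constants and for all positive shape parameters. It also improves the bound on the lighter tail, where the scale parameter may keep its negative sign.

The proof applies Cantelli's inequality close to the mean and an elementary hazard rate bound further out. One quadratic identity shows that the second estimate takes over exactly where the first one stops.
\end{abstract}

\section{Introduction}

\subsection{Background}

A random variable $X\sim\mathsf{Beta}(\alpha,\beta)$, where $\alpha,\beta>0$, has the density
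\begin{align}\label{eq:density}
f(x)=\frac{x^{\alpha-1}(1-x)^{\beta-1}}{B(\alpha,\beta)},\qquad 0<x<1.
\end{align}
Its tail probabilities are needed throughout Bayesian inference and the theory of order statistics, but in general they have no elementary formula. Skorski~\cite{skorski} bounded them by expressions of Bernstein's form
\begin{align*}
\exp\left(-\frac{\epsilon^2}{2\left(v+\frac{c\epsilon}{3}\right)}\right),
\end{align*}
where $\epsilon$ is the deviation from the mean and $v$ is the exact variance. The scale is the absolute ratio of the third to the second central moment on the heavier tail, and zero on the lighter tail. The difficulty lies in reaching these exact constants. The goal of this note is to do so with a few lines of calculus.

\subsection{Contribution}

\begin{itemize}
\item \textbf{Direct proof}. We estimate the tail itself, from two known inequalities whose two-line proofs are included. The only facts about $X$ taken for granted are its density, mean and variance. No higher moments, generating functions, special functions or computer algebra enter the proof of the inequality.
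\item \textbf{One bound for both signs of the skewness}. The argument never compares $\alpha$ with $\beta$. On the lighter tail it therefore gives a negative scale, which is stronger than the sub-gaussian bound of~\cite{skorski}.
\end{itemize}

\subsection{Related Work}

We first review earlier routes to inequalities of this kind:
\begin{itemize}
\item The original argument~\cite{skorski} is, to our knowledge, the only earlier one addressing the inequality for all $\alpha,\beta>0$. It derives a recurrence for central moments from hypergeometric identities, and uses it to bound the moment generating function, separately for each sign of $\beta-\alpha$. It then optimizes the Chernoff bound and applies a Pad\'e-type estimate of the logarithm.
\item The closest work is by Henzi and D\"umbgen~\cite{henzi}, who also work with the distribution function directly. Their Corollary~3.6 is a Bernstein-type bound for $\alpha,\beta\geqslant1$. It is stronger than Skorski's on the lighter tail, but can be weaker on the heavier one. Their Corollary~3.7, again for $\alpha,\beta\geqslant 1$, improves on both tails once $\epsilon$ is a large enough multiple of the standard deviation. Their work already contains the idea of propagating a tail bound outward from a base point (Proposition~3.1), as well as bounds with a negative scale on the lighter tail.
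\item Perrault~\cite{perrault} sharpens the Kullback--Leibler bounds of~\cite{henzi}. Marchal and Arbel~\cite{marchal} find the best sub-gaussian variance proxy, which in general exceeds the variance.
\end{itemize}
Neither of our two tools is new:
\begin{itemize}
\item Lemma~\ref{lemma:cantelli} is the classical inequality of Cantelli~\cite{cantelli}.
\item Lemma~\ref{lemma:hazard} is, after reflection, a bound found in Segura~\cite{segura}; see also \cite[Eq.~(1)]{henzi}. We derive it from the standard formula for the Stein kernel of the beta distribution. Nourdin and Viens~\cite{nourdin} and Saumard~\cite{saumard} used such kernels to prove sub-gamma bounds.
\end{itemize}
What this note adds is the observation that identity~\eqref{eq:key} below joins these two tools with no loss in the constants.

\subsection{Organization}

Section~\ref{sec:results} states the bounds and Section~\ref{sec:prelim} the two tools. All proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} closes the note.

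\section{Results}\label{sec:results}

Throughout, $X\sim\mathsf{Beta}(\alpha,\beta)$ with arbitrary $\alpha,\beta>0$, and
\begin{align}\label{eq:parameters}
n\triangleq\alpha+\beta,\qquad
p\triangleq\frac{\alpha}{n},\qquad
q\triangleq\frac{\beta}{n},\qquad
v\triangleq\frac{pq}{n+1},\qquad
c\triangleq\frac{2(q-p)}{n+2}.
\end{align}
Thus $p=\mathbf{E}[X]$ and $v=\mathbf{Var}[X]$, and the constants $v,c$ are those of~\cite{skorski}.

\subsection{Bernstein-Type Bounds with Signed Scale}

\begin{theorem}[Bernstein's Inequality with Signed Scale]\label{thm:main}
We have
\begin{align}
\mathbf{P}\{X>p+\epsilon\}&\leqslant
\exp\left(-\frac{\epsilon^2}{2\left(v+\frac{c\epsilon}{3}\right)}\right),
&&0\leqslant\epsilon<q,\label{eq:upper}\\
\mathbf{P}\{X<p-\epsilon\}&\leqslant
\exp\left(-\frac{\epsilon^2}{2\left(v-\frac{c\epsilon}{3}\right)}\right),
&&0\leqslant\epsilon<p,\label{eq:lower}
\end{align}
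and the denominators are positive in these ranges.
\end{theorem}

For larger $\epsilon$ the probabilities are zero, and replacing a negative scale by zero only weakens a bound. This gives the main theorem of~\cite{skorski}.

\begin{corollary}[Skorski's Inequality]\label{cor:skorski}
For every $\epsilon\geqslant0$,
\begin{align*}
\mathbf{P}\{X>\mathbf{E}[X]+\epsilon\}&\leqslant
\begin{cases}
\exp\left(-\frac{\epsilon^2}{2(v+c\epsilon/3)}\right)&\beta\geqslant\alpha\\[3pt]
\exp\left(-\frac{\epsilon^2}{2v}\right)&\beta<\alpha,
\end{cases}\\[3pt]
\mathbf{P}\{X<\mathbf{E}[X]-\epsilon\}&\leqslant
\begin{cases}
\exp\left(-\frac{\epsilon^2}{2(v+|c|\epsilon/3)}\right)&\alpha\geqslant\beta\\[3pt]
\exp\left(-\frac{\epsilon^2}{2v}\right)&\alpha<\beta.
\end{cases}
\end{align*}
\end{corollary}

\begin{remark}[Sign in the Lower Tail]
The arXiv text of~\cite{skorski} prints $c$ in place of $|c|$. Its reduction to the upper tail exchanges $\alpha$ and $\beta$, so $|c|$ is what is meant. The literal reading is false: for $\mathsf{Beta}(3,1)$ we have $v=\frac{3}{80}$ and $c=-\frac16$, so as $\epsilon\uparrow\frac{27}{40}$ the bound would tend to $0$, while the probability tends to $(\frac{3}{40})^3$.
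\end{remark}

\subsection{Comparison with the Cram\'er--Chernoff Bound}

The constants are called optimal in~\cite{skorski} because of the following expansion, which is Theorem~2 there. It is not needed for Theorem~\ref{thm:main}; we include a short version of its proof for completeness.

\begin{theorem}[Cram\'er--Chernoff Exponent]\label{thm:chernoff}
Let $\psi(t)\triangleq\log\mathbf{E}[\mathrm{e}^{t(X-p)}]$. As $\epsilon\downarrow0$,
\begin{align*}
\sup_{t\geqslant0}\{t\epsilon-\psi(t)\}
=\frac{\epsilon^2}{2v}-\frac{c\epsilon^3}{6v^2}+O(\epsilon^4).
\end{align*}
\end{theorem}

The quantity $\frac{\epsilon^2}{2(v+c\epsilon/3)}$ in~\eqref{eq:upper} has the same expansion. Hence Theorem~\ref{thm:main} agrees with the best Chernoff exponent through the third order, for either sign of $c$.

\section{Preliminaries}\label{sec:prelim}

\subsection{One-Sided Chebyshev Inequality}

Close to the mean we use only the variance.

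\begin{lemma}[Cantelli's Inequality]\label{lemma:cantelli}
For $\epsilon\geqslant0$,
\begin{align*}
\mathbf{P}\{X>p+\epsilon\}\leqslant\frac{v}{v+\epsilon^2}.
\end{align*}
\end{lemma}

\subsection{Hazard Rate of Beta Distribution}

Further out we use the rate at which the logarithm of the tail decreases.

\begin{lemma}[Hazard Rate Bound]\label{lemma:hazard}
For $0\leqslant z<q$,
\begin{align*}
\frac{f(p+z)}{\mathbf{P}\{X>p+z\}}\geqslant\frac{nz}{(p+z)(q-z)}.
\end{align*}
\end{lemma}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lemma:cantelli}}

The variable $(\epsilon(X-p)+v)^2$ has mean $v(v+\epsilon^2)$, and it is at least $(v+\epsilon^2)^2$ when $X>p+\epsilon$. Apply Markov's inequality. \qed

\subsection{Proof of Lemma~\ref{lemma:hazard}}

By~\eqref{eq:density}, the function $y(1-y)f(y)$ tends to $0$ at both ends of $(0,1)$, and
\begin{align}\label{eq:stein}
\bigl(y(1-y)f(y)\bigr)'=-n(y-p)f(y).
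\end{align}
Integrating from $p+z$ to $1$ gives
\begin{align*}
(p+z)(q-z)f(p+z)=n\int_{p+z}^1(y-p)f(y)\,\mathrm{d}y
\geqslant nz\,\mathbf{P}\{X>p+z\},
\end{align*}
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Passing to $1-X\sim\mathsf{Beta}(\beta,\alpha)$ swaps $p$ with $q$, keeps $v$ and negates $c$, so \eqref{eq:lower} follows from~\eqref{eq:upper}. To prove~\eqref{eq:upper}, fix $0\leqslant\epsilon<q$.

Since $pq=(n+1)v$ and $q-p=(n+2)c/2$, for every $z$ we have
\begin{align}\label{eq:key}
(p+z)(q-z)+(v+z^2)=(n+2)\left(v+\frac{cz}{2}\right).
\end{align}
For $0\leqslant z<q$ the left side is positive. Hence $v+cz/2$ is positive, and so is $v+cz/3$, which lies between it and $v$. For such $z$ define
\begin{align*}
L(z)\triangleq-\log\mathbf{P}\{X>p+z\},\qquad
h(z)\triangleq\frac{z}{v+cz/2}.
\end{align*}
We claim that
\begin{align}\label{eq:integral}
L(\epsilon)\geqslant\int_0^\epsilon h(z)\,\mathrm{d}z.
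\end{align}
The quadratic $z^2-cz-v$ is negative at $0$, so it has exactly one positive root $r$.

\medskip
\noindent\underline{Case $\epsilon\leqslant r$}:
On $[0,\epsilon]$ we have $v+z^2\leqslant2(v+cz/2)$. By Lemma~\ref{lemma:cantelli},
\begin{align*}
L(\epsilon)\geqslant\log\frac{v+\epsilon^2}{v}
=\int_0^\epsilon\frac{2z}{v+z^2}\,\mathrm{d}z
\geqslant\int_0^\epsilon h(z)\,\mathrm{d}z.
\end{align*}

\noindent\underline{Case $\epsilon>r$}:
On $[r,\epsilon]$ we have $v+z^2\geqslant2(v+cz/2)$, so~\eqref{eq:key} gives $(p+z)(q-z)\leqslant n(v+cz/2)$. By Lemma~\ref{lemma:hazard},
\begin{align*}
L'(z)=\frac{f(p+z)}{\mathbf{P}\{X>p+z\}}
\geqslant\frac{nz}{(p+z)(q-z)}\geqslant h(z).
\end{align*}
Integrating over $[r,\epsilon]$ and adding the bound on $L(r)$ from the first case proves~\eqref{eq:integral}.

\medskip
Finally, $(v+cz/6)(v+cz/2)=(v+cz/3)^2-(cz/6)^2\leqslant(v+cz/3)^2$, so
\begin{align*}
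h(z)\geqslant\frac{z(v+cz/6)}{(v+cz/3)^2}
=\frac{\mathrm{d}}{\mathrm{d}z}\,\frac{z^2}{2(v+cz/3)}.
\end{align*}
Inserting this into~\eqref{eq:integral} gives $L(\epsilon)\geqslant\frac{\epsilon^2}{2(v+c\epsilon/3)}$, which is~\eqref{eq:upper}. \qed

\begin{remark}[Why the Two Estimates Fit]
The two lemmas supply the decay rates $\frac{2z}{v+z^2}$ and $\frac{nz}{(p+z)(q-z)}$. By~\eqref{eq:key}, the sum of their numerators divided by the sum of their denominators is exactly $h(z)$. So at every point one of the two rates is at least $h(z)$, and $r$ is where they cross.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:chernoff}}

Put $Z\triangleq X-p$. Multiply~\eqref{eq:stein} by $(y-p)^2$, integrate by parts, and use~\eqref{eq:key}:
\begin{align*}
n\,\mathbf{E}[Z^3]=2\,\mathbf{E}[Z(p+Z)(q-Z)]=(n+2)cv-2\,\mathbf{E}[Z^3].
\end{align*}
Thus $\mathbf{E}[Z^3]=cv$, and $\psi(t)=vt^2/2+cvt^3/6+O(t^4)$. The function $\psi$ is smooth and convex, with $\psi'(0)=0$ and $\psi''(0)=v>0$. For small $\epsilon>0$ the supremum is therefore attained where $\psi'(t)=\epsilon$, that is, at $t=\epsilon/v+O(\epsilon^2)$. At this point
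\begin{align*}
t\epsilon-\psi(t)
=\frac{\epsilon^2}{2v}-\frac v2\left(t-\frac\epsilon v\right)^2-\frac{cvt^3}{6}+O(t^4)
=\frac{\epsilon^2}{2v}-\frac{c\epsilon^3}{6v^2}+O(\epsilon^4),
\end{align*}
as claimed. \qed

\section{Conclusion}\label{sec:conclusion}

Skorski's inequality follows from Cantelli's inequality, one integration of the beta density, and identity~\eqref{eq:key}. The same argument covers all shape parameters and strengthens the bound on the lighter tail.

\end{document}
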